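\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\precond}{\texttt{Precondition}}
\newcommand{\product}{\texttt{ApproxProduct}}
\newcommand{\solver}{\texttt{ResistanceSolver}}
\newenvironment{proofof}[1]{\par\medskip\noindent\emph{Proof of #1.}\ }{\qed\par\medskip}

\begin{document}

\title{Solving Local Linear Systems with Boundary Conditions in a Nearly
Optimal Number of Random Walk Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local Linear Systems in Nearly Optimally Many Steps}
\institute{}
\maketitle

\begin{abstract}
We study Laplacian linear systems with a boundary condition on a set $S$ of $s$
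vertices of a simple unweighted graph, accessed through random walk steps. The
solver of Chung and Simpson takes a number of steps cubic in $s$, and general
Laplacian solvers read every edge at $S$. After the same preprocessing of the
boundary as theirs, our algorithm reaches relative error $\gamma$ in both the
Euclidean and the energy norm, with probability $9/10$, in
\[
O\Big((1+\gamma\log^2 s)\Big(\frac{s}{\gamma^2}+\frac{s}{\gamma\sqrt{\lambda_1}}\Big)\Big)
\]
steps. Here $\lambda_1$ is the smallest Dirichlet eigenvalue of $S$, which the
algorithm need not know. The number of steps is also at most nearly linear in the
volume of $S$, and the running time is within a polylogarithmic factor of these
bounds. For large $s$, and for $\gamma$ and $\lambda$ below an absolute constant,
we prove a worst-case lower bound of
$\Omega(\min\{s^2,\ s/\gamma^2+s/(\gamma\sqrt\lambda)\})$ queries for systems
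with $\lambda_1\ge\lambda$. The two bounds agree up to a constant factor when
$\gamma\le\log^{-2}s$ and the minimum is attained by its second term.

\medskip\noindent\textbf{Keywords:} local algorithms, graph Laplacian, Green's
function, boundary conditions, effective resistance, query complexity
\end{abstract}

\section{Introduction}

Fix the voltages at the terminals of a resistor network and ask for the voltages
elsewhere. Or fix the opinions of a few leaders among a group of agents, and ask
where the followers settle when each keeps averaging over its neighbors. Each
question is a Laplacian linear system on a vertex set $S$ with a boundary
condition outside $S$. In a very large graph one wants the solution $x_S$ at a
cost governed by $S$ alone. If $S$ is dense, one would prefer not to look at most
of its edges.

Chung and Simpson~\cite{CS} attack this problem by writing the Green's function
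$\G$ of $S$ as an integral of the Dirichlet heat kernel. Let $s=|S|$ and let $n$
be the size of the graph. Their main theorem states that, after preprocessing the
edge boundary of $S$,
\[
O\big(\gamma^{-2}\epsilon^{-3}s^3\log^2(s^3\gamma^{-1})\log n\big)
\]
random walk steps give $x_S$ with Euclidean error
$O(\gamma(\norm{b_1}+\norm{x_S})+\epsilon\norm{b_2}_1)$, with probability
$1-\gamma$. The vectors $b_1$ and $b_2$ are two normalizations of the right-hand
side.

Three other lines of work apply to the problem. The first reads every edge at $S$
and calls a general solver. This gives high accuracy in time nearly linear in the
volume $\vol(S)$~\cite{ST,JS}; see~\cite{FGY} for entrywise guarantees. The
second samples edges by effective resistance~\cite{SS}. Lee~\cite{Lee} did this
in sublinear time, at the price of an additive error, by bounding resistances in
terms of degrees. If the smallest Dirichlet eigenvalue $\lambda_1$ is known, the
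standard bound $(1/d_u+1/d_v)/\lambda_1$ on the resistance of an edge leads to
about $s/(\gamma^2\lambda_1)$ samples for relative error $\gamma$ in the energy
norm. Converting directly to the Euclidean norm costs another factor
$1/\lambda_1$. The third line averages over random spanning forests~\cite{PABT},
each of which takes $\tr\G$ steps on average. Sublinear algorithms for a single
coordinate~\cite{AKP,KWY}, and recent local algorithms for PageRank with
degree-scaled additive error~\cite{CWY,LXYZ}, answer different questions.

In this paper we determine, up to logarithmic factors, the worst-case number of
random walk steps needed to approximate the whole local solution. In a wide range
of parameters we determine it up to a constant factor.

\subsection{An Overview of the Main Results}

We give an algorithm called \solver\ for simple unweighted graphs.
Theorem~\ref{thm:main} shows that, with probability $9/10$ and after the
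preprocessing of~\cite{CS}, it finds $\hat x$ with
$\norm{\hat x-x_S}\le\gamma\norm{x_S}$, and the same relative error in the energy
norm, using
\begin{equation}\label{eq:main}
O\Big((1+\gamma\log^2 s)\Big(\frac{s}{\gamma^2}+\frac{s}{\gamma\sqrt{\lambda_1}}\Big)\Big)
\end{equation}
steps. It is given no information about $\lambda_1$. The number of steps is also
$\tilde O(\min\{\vol(S),\,s^2+s/\gamma^2\})$, where $\tilde O$ hides powers of
$\log(2\vol(S)/\gamma)$. The running time obeys the same bounds up to such
factors. For the Euclidean error, a further factor $O(\log(2/\gamma))$ raises the
success probability to $1-\gamma$. Thus the parameter $\epsilon$, the additive
error $\epsilon\norm{b_2}_1$ and the dependence of the number of steps on $n$ all
disappear from the theorem of~\cite{CS}.

Theorem~\ref{thm:lower} is a lower bound for instances with at most $s$ vertices,
volume at most $m$ and $\lambda_1\ge\lambda$. If $\gamma$, $\lambda$ and $s/m$
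are below an absolute constant and $m\le s^2$, then relative error $\gamma$
requires
\[
\Omega\Big(\min\Big\{m,\ \frac{s}{\gamma^2}+\frac{s}{\gamma\sqrt{\lambda}}\Big\}\Big)
\]
queries in the worst case, even with access to adjacency lists. Our algorithm
matches this up to logarithmic factors. It matches it up to a constant factor if
also $\gamma\le\log^{-2}s$ and the minimum is attained by its second term.

Several ingredients are borrowed. The expansion of $\G$ in Lemma~\ref{lem:W} is
the one used by von Luxburg, Radl and Hein~\cite{LRH} to estimate commute times.
Section~\ref{sec:precond} combines resistance sampling~\cite{SS} with the chain
of shifted matrices of~\cite{LMP,KLMMS}. Pairing a preconditioner with sampled
residuals is familiar from regression~\cite{YCRM}, and the hidden edge switches
of Section~\ref{sec:lower} follow Lee~\cite{Lee}. The main new point is a rule
for sampling residuals whose cost and whose Euclidean error are controlled by the
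same function of the diagonal of $\G$. It avoids the loss in passing from the
energy norm to the Euclidean norm.

\subsection{Organization}

Section~\ref{sec:defs} fixes notation and quotes two known results.
Section~\ref{sec:cost} introduces and bounds the cost function.
Sections~\ref{sec:precond} and~\ref{sec:product} give the two subroutines, and
Section~\ref{sec:solver} assembles them into the solver. Section~\ref{sec:lower}
presents the examples that prove the lower bound.

\section{Definitions and Known Facts}\label{sec:defs}

Throughout, $G$ is a connected simple unweighted graph with degrees $d_v$, and
$S$ is a nonempty proper subset of its vertices. We write $s=|S|$ and
$\vol(S)=\sum_{v\in S}d_v$, and $\partial(S)$ is the set of edges leaving $S$.
Vectors on $S$ are extended by zero outside $S$, and $\one_v$ is the indicator of
$v$. The Euclidean and spectral norms are written $\norm{\cdot}$, and
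$\norm{y}_B=(y^TBy)^{1/2}$.

\subsection{Local linear systems}

Let $D$ and $A$ be the degree and adjacency matrices of $G$ restricted to $S$.
Put $L=D-A$ and $\NL=D^{-1/2}LD^{-1/2}$. For an edge $e=uv$ meeting $S$, let
$\chi_e\in\R^S$ be the restriction of $\one_u-\one_v$. Then
$L=\sum_e\chi_e\chi_e^T$; in Sections~\ref{sec:cost}--\ref{sec:solver}, sums over
$e$ run over the edges meeting $S$. The smallest eigenvalue of $\NL$ is
$\lambda_1>0$, and $\lambda_1D\preceq L\preceq 2D$. The Green's function is
$\G=\NL^{-1}$.

A boundary condition is a vector $b$ supported outside $S$. As in~\cite{CS}, the
local solution is $x_S=\G b_1$, where
\[
b_1=D^{-1/2}f,\qquad f(v)=\sum_{u\sim v,\ u\notin S}\frac{b(u)}{\sqrt{d_u}} .
\]
The vector $b_2$ of~\cite{CS} is $f^T$. We work with $h=L^{-1}f=D^{-1/2}x_S$. The
Euclidean norm of $x_S$ is $\norm{h}_D$, and its energy norm $\norm{x_S}_{\NL}$
is $\norm{h}_L$.

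The algorithm is given $S$ and the degrees of its vertices. It obtains $f$ by the
$O(|\partial(S)|)$ time preprocessing of~\cite{CS}. After that, its only access
to $G$ is the \emph{random walk step}, which returns an independent uniformly
random neighbor of a chosen vertex of $S$. Steps and arithmetic operations take
unit time.

\subsection{Two known results}

\begin{theorem}[\cite{ST,SS}]\label{thm:known}
Let $B$ be a positive definite $s\times s$ matrix with $k$ nonzero entries,
obtained from the Laplacian of a weighted graph by deleting one row and the
corresponding column. Suppose the weights lie in $[1/w,w]$, and let
$0<\zeta,\tau<1/2$. Each of the following can be done with probability at least
$1-\tau$ in time $k\cdot\mathrm{polylog}(sw/(\zeta\tau))$.
\begin{enumerate}
\item[(i)] Given $g$, find $y$ with
$\norm{y-B^{-1}g}_B\le\zeta\norm{g}_{B^{-1}}$.
\item[(ii)] For all $v$, find a number between $\frac12B^{-1}(v,v)$ and
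$\frac32B^{-1}(v,v)$.
\end{enumerate}
\end{theorem}

In (ii), $B^{-1}(v,v)$ is the effective resistance between $v$ and the deleted
vertex.

\begin{theorem}[\cite{Tropp}]\label{thm:bernstein}
Let $X_i$ be independent symmetric $s\times s$ random matrices with $\E X_i=0$,
$\norm{X_i}\le a$ and $\norm{\sum_i\E X_i^2}\le V$. Then for $\mu>0$,
\[
\Pr\Big(\Big\|\sum_iX_i\Big\|>\mu\Big)\le 2s\exp\Big(-\frac{\mu^2}{2V+2a\mu/3}\Big).
\]
\end{theorem}

\section{Measuring the Cost of a Local System with Green's Function}\label{sec:cost}

For $v\in S$ let $R_v=L^{-1}(v,v)=\G(v,v)/d_v$. This is the effective resistance
between $v$ and the complement of $S$. Put $R_v=0$ for $v\notin S$, and let
$\phi_w=L^{-1}\one_w$. The maximum principle and the symmetry of $L^{-1}$ give
\begin{equation}\label{eq:max}
0\le\phi_w(v)\le\min\{R_v,R_w\}.
\end{equation}
For $v\in S$ we have $1/d_v\le R_v\le s$, since a path of at most $s$ edges leads
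from $v$ out of $S$. If $d_v\ge s$, then at least $d_v-s+1$ edges at $v$ leave
$S$, so
\begin{equation}\label{eq:highdeg}
R_v\le 1/(d_v-s+1).
\end{equation}
Hence $d_vR_v\le2$ when $d_v>2s$, and $d_vR_v\le 2s^2$ always. In particular
$1/\lambda_1\le\tr\G\le2s^3$.

\begin{definition}
For $0<\eta\le1$, the \emph{cost of $S$ at accuracy $\eta$} is
\[
W(\eta)=\sum_{v\in S}d_v\ln\Big(1+\frac{R_v}{\eta^2}\Big).
\]
\end{definition}

We shall use the inequalities
\begin{equation}\label{eq:logs}
\min\{1,y\}\le2\ln(1+y),\qquad \ln(1+cy)\le c\ln(1+y)\qquad(y\ge0,\ c\ge1).
\end{equation}
The first gives $W(\eta)\ge s/2$. The second shows that changing $\eta$ by a
constant factor changes $W(\eta)$ by at most a constant factor.

\begin{lemma}\label{lem:W}
The cost $W(\eta)$ is at most each of
\[
\frac{s}{\eta^2}+\frac{s}{\eta\sqrt{\lambda_1}},\qquad
\vol(S)\ln\Big(1+\frac{s}{\eta^2}\Big),\qquad
\frac{2s}{\eta^2}+2s^2\ln\Big(1+\frac{s}{\eta^2}\Big).
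\]
\end{lemma}

\begin{proof}
The second bound follows from $R_v\le s$. For the third, treat the vertices with
$d_v>2s$ separately, using $d_vR_v\le2$.

For the first, let $N=D^{-1/2}AD^{-1/2}$, so that $\G=(I-N)^{-1}=I+N+N\G N$. Put
$q_v=\sum_{u\in S,\,u\sim v}1/d_u$. As $G$ is simple, $N(v,v)=0$ and
$\norm{N\one_v}^2=q_v/d_v$. Therefore
\[
R_v\le\frac1{d_v}+\frac{q_v}{\lambda_1d_v^2}.
\]
For $y,y'\ge0$ we have $\ln(1+y+y')\le\ln(1+y)+\ln(1+y')\le y+\sqrt{y'}$. Hence
\[
d_v\ln\Big(1+\frac{R_v}{\eta^2}\Big)\le\frac1{\eta^2}+\frac{\sqrt{q_v}}{\eta\sqrt{\lambda_1}}.
\]
Each $u\in S$ contributes at most $1$ to $\sum_vq_v$. So $\sum_vq_v\le s$, and
$\sum_v\sqrt{q_v}\le s$ by Cauchy--Schwarz. \qed
\end{proof}

\begin{example}
Let $S$ induce a $d$-regular graph, and let exactly one edge leave $S$ at each
vertex. Then $\lambda_1=1/(d+1)$, so $\vol(S)$ and $s/\lambda_1$ both equal
$s(d+1)$. For fixed $\eta$, however, $W(\eta)=O(s\sqrt d)$. The preprocessing
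takes $O(s)$ time.
\end{example}

The same logarithm appears in a second role. Define a norm that discounts the
edges at vertices of high resistance:
\[
|\psi|_\eta^2=\sum_{e=uv}\frac{(\chi_e^T\psi)^2}{(1+R_u/\eta^2)(1+R_v/\eta^2)}\ \le\ \norm{\psi}_L^2 .
\]

\begin{lemma}\label{lem:level}
For $w\in S$ and $t>0$,
\[
|\phi_w|_\eta^2\le\eta^2\ln\Big(1+\frac{R_w}{\eta^2}\Big)
\qquad\text{and}\qquad
\norm{\min\{\phi_w,t\}}_L^2\le\min\{R_w,t\},
\]
where the minimum on the left is taken entrywise.
\end{lemma}

\begin{proof}
Write $\phi=\phi_w$. For any function $F$ with $F(0)=0$,
\begin{equation}\label{eq:level}
\sum_{e=uv}\big(\phi(u)-\phi(v)\big)\big(F(\phi(u))-F(\phi(v))\big)=F(\phi)^TL\phi=F(R_w).
\end{equation}
First take $F(y)=\eta^2\ln(1+y/\eta^2)$. By~\eqref{eq:max}, between $\phi(u)$ and
$\phi(v)$ we have
\[
F'\ge\frac{1}{1+\max\{R_u,R_v\}/\eta^2}\ge\frac1{(1+R_u/\eta^2)(1+R_v/\eta^2)}.
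\]
So the left side of~\eqref{eq:level} is at least $|\phi|_\eta^2$. Next take
$F(y)=\min\{y,t\}$. This function is nondecreasing and $1$-Lipschitz, so the left
side is at least $\norm{F(\phi)}_L^2$. \qed
\end{proof}

\section{A Preconditioner Built from Random Walk Steps}\label{sec:precond}

We need estimates of the resistances $R_v$, and a sparse approximation of $L$
that is exact at the vertices of high resistance. One subroutine provides both.
Say that $r\in\R^S$ is an \emph{estimate for} a matrix $B$ if
\[
B^{-1}(v,v)\le r_v\le18B^{-1}(v,v)\qquad\text{for all }v\in S.
\]
Let $\tau_0=1/(2000s)$. Every use of Theorem~\ref{thm:known} below has failure
probability $\tau_0$.

\begin{algorithm}
\caption{$\precond(\nu,r,\mu)$}
\textbf{input:} a shift $\nu\ge0$, an estimate $r$ for $B=L+\nu D$, an accuracy
$0<\mu\le1/2$.\\
\textbf{output:} an approximation $\tilde B$ of $B$.
\begin{algorithmic}[1]
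\State call $v\in S$ \emph{heavy} if $r_v>\mu^2$, and \emph{light} otherwise
\State from each heavy $v$, take steps until all $d_v$ neighbors have appeared
\State $\tilde B\gets\nu D+\sum\chi_e\chi_e^T$, summed over the edges with a heavy endpoint
\State $\Lambda\gets3\mu^{-2}\ln(2s/\tau_0)$
\State from each light $v$, take $k_v=\lceil\Lambda d_vr_v\rceil$ steps; put $k_u=0$ for $u\notin S$
\For{each of these steps along an edge $e=uv$ with no heavy endpoint}
\State $\tilde B\gets\tilde B+\chi_e\chi_e^T/(k_u/d_u+k_v/d_v)$
\EndFor
\State \Return $\tilde B$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:precond}
The algorithm \precond\ takes $O(W(\mu)\log(2s/\mu))$ steps in expectation. The
columns of $\tilde B-B$ at heavy vertices are zero. With probability at least
$1-\tau_0$, we have $(1-\mu)B\preceq\tilde B\preceq(1+\mu)B$.
\end{lemma}

\begin{proof}
Edges with a heavy endpoint enter $\tilde B$ with weight exactly $1$, which gives
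the claim about columns. Any other edge $e=uv$ is traversed $k_u/d_u+k_v/d_v$
times in expectation, so $\E\tilde B=B$.

The matrix $B^{-1}$ has nonnegative entries. Hence
$\chi_e^TB^{-1}\chi_e\le r_u+r_v$, where $r=0$ outside $S$. After conjugation by
$B^{-1/2}$, the steps from light vertices therefore contribute independent
positive semidefinite matrices of norm at most $1/\Lambda$, and the sum of their
expectations is at most $I$. Center these matrices and apply
Theorem~\ref{thm:bernstein} with $a=V=1/\Lambda$. The failure probability is at
most $2s\exp(-\mu^2\Lambda/3)=\tau_0$.

For the cost, note that $r_v\le18R_v$. By~\eqref{eq:logs},
\[
\sum_vd_v\min\{1,r_v/\mu^2\}\le36W(\mu).
\]
A heavy vertex has $R_v>\mu^2/18$, so $d_v\le s+18/\mu^2$ by~\eqref{eq:highdeg}.
It needs at most $d_v(1+\ln d_v)$ steps in expectation. A light vertex needs at
most $1+3\ln(2s/\tau_0)\,d_vr_v/\mu^2$ steps. Summing, and using $s\le2W(\mu)$,
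gives the bound. \qed
\end{proof}

\begin{lemma}\label{lem:chain}
Let $J=\lceil\log_2(2s^3)\rceil$. There is a procedure that makes $J+1$ calls to
\precond\ and $J+1$ calls to Theorem~\ref{thm:known}(ii), and returns an estimate
for $L$ if no call fails. The expected number of steps it takes before any
failure is $O(W(1)\log^2(2s))$.
\end{lemma}

\begin{proof}
Let $B_i=L+2^{-i}D$ for $0\le i\le J$, and let $B_{J+1}=L$. Since
$2^{-J}\le\lambda_1$, we have $B_{i+1}\preceq B_i\preceq2B_{i+1}$ for all
$i\le J$. Since $D\preceq B_0\preceq3D$, the vector $r_v=1/d_v$ is an estimate
for $B_0$.

Given an estimate $r$ for $B_i$, compute $\tilde B=\precond(2^{-i},r,1/2)$ and
apply Theorem~\ref{thm:known}(ii) to $\tilde B$. The resulting numbers $r'_v$ lie
between $\frac13B_i^{-1}(v,v)$ and $3B_i^{-1}(v,v)$. So $6r'$ is an estimate for
$B_{i+1}$. The cost follows from Lemma~\ref{lem:precond}. \qed
\end{proof}

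\section{Laplacian Product Approximation Algorithm}\label{sec:product}

To correct an approximate solution $y$ we need $Ly$, which we estimate from fresh
steps. The sampling rate at a vertex has two parts, one depending on its
resistance and one on its share of $\norm{y}_D^2$. We take a Poisson number of
steps and record only whether an edge was seen. As a result, the costs of the two
parts add while their reductions of the variance multiply.

\begin{algorithm}
\caption{$\product(y,r,\eta)$}
\textbf{input:} $y\in\R^S$, an estimate $r$ for $L$, an accuracy $0<\eta\le1$.\\
\textbf{output:} an unbiased estimate of $Ly$.
\begin{algorithmic}[1]
\State \textbf{if} $y=0$ \textbf{then} \Return $0$
\State $\alpha_v\gets r_v/\eta^2$ for $v\in S$, and $\tilde W\gets\sum_vd_v\ln(1+\alpha_v)$
\State $\beta_v\gets\tilde W\,y(v)^2/\norm{y}_D^2$ and $\theta_v\gets\ln(1+\alpha_v)+\beta_v$ for $v\in S$
\State put $\alpha_v=\beta_v=\theta_v=0$ for $v\notin S$
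\State from each $v\in S$, take an independent $\mathrm{Poisson}(d_v\theta_v)$ number of steps
\State \Return $\sum\chi_e\chi_e^Ty/(1-\exp(-\theta_u-\theta_v))$, summed over the distinct edges $e=uv$ seen
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:product}
The algorithm \product\ takes at most $36W(\eta)$ steps in expectation. If its
output is $Ly+\xi$, then $\E\xi=0$, and for every $\psi\in\R^S$,
\[
\E\norm{\xi}_{L^{-1}}^2\le\eta^2\norm{y}_L^2,\qquad
\E(\psi^T\xi)^2\le\frac{2\norm{y}_D^2}{W(\eta)}\,|\psi|_\eta^2 .
\]
\end{lemma}

\begin{proof}
Assume $y\ne0$. The expected number of steps is $\sum_vd_v\theta_v=2\tilde W$,
and $W(\eta)\le\tilde W\le18W(\eta)$ by~\eqref{eq:logs}.

By Poisson splitting, the edges $e=uv$ are seen independently, with probabilities
$p_e=1-\exp(-\theta_u-\theta_v)$. So $\xi=\sum_e\omega_e(\chi_e^Ty)\chi_e$, where
the $\omega_e$ are independent, have mean zero, and have variance
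$V_e=(1-p_e)/p_e$. Put $a_e=(1+\alpha_u)(1+\alpha_v)$. Then
\[
\frac1{V_e}=a_e\exp(\beta_u+\beta_v)-1\ge(\alpha_u+\alpha_v)+a_e(\beta_u+\beta_v).
\]
By~\eqref{eq:max}, $\chi_e^TL^{-1}\chi_e\le R_u+R_v\le\eta^2/V_e$. Hence
\[
\E\norm{\xi}_{L^{-1}}^2=\sum_eV_e(\chi_e^Ty)^2\chi_e^TL^{-1}\chi_e\le\eta^2\norm{y}_L^2 .
\]
Also
\[
(\chi_e^Ty)^2\le2y(u)^2+2y(v)^2=\frac{2\norm{y}_D^2(\beta_u+\beta_v)}{\tilde W}
\le\frac{2\norm{y}_D^2}{\tilde W\,a_eV_e}.
\]
Substitute this into $\E(\psi^T\xi)^2=\sum_eV_e(\chi_e^Ty)^2(\chi_e^T\psi)^2$.
The second bound follows, because $\alpha_v\ge R_v/\eta^2$ and
$\tilde W\ge W(\eta)$. \qed
\end{proof}

We next follow the noise $\xi$ through a preconditioned iteration. Let
$0<\mu\le1/20$. Call a symmetric matrix $\tilde L$ \emph{$\mu$-good} if
$(1-\mu)L\preceq\tilde L\preceq(1+\mu)L$ and the column of $\tilde L-L$ at $v$ is
zero whenever $R_v>\mu^2$. By Lemma~\ref{lem:precond}, a successful call
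$\precond(0,r,\mu)$ returns such a matrix. Put
\[
M=I-\tilde L^{-1}L=\tilde L^{-1}(\tilde L-L).
\]
This operator is self-adjoint for the inner product defined by $L$. Its
eigenvalues have absolute value at most $\mu/(1-\mu)$, so
$\norm{M\psi}_L\le2\mu\norm{\psi}_L$ for all $\psi$.

\begin{lemma}\label{lem:noise}
Let $\tilde L$ be $\mu$-good, let $\eta\le\mu$, and let $\xi$ be as in
Lemma~\ref{lem:product}. Let $\norm{\cdot}_*$ be either $\norm{\cdot}_D$ or
$\norm{\cdot}_L$. For every $j\ge0$,
\[
\big(\E\norm{M^j\tilde L^{-1}\xi}_*^2\big)^{1/2}\le4\mu(2\mu)^j\norm{y}_* .
\]
If $j=0$ and $\eta=\mu^2$, the right side may be replaced by $6\mu^2\norm{y}_*$.
\end{lemma}

\begin{proof}
The matrix $Y=M^j\tilde L^{-1}=(M^j-M^{j+1})L^{-1}$ is symmetric. In the energy
norm, $\norm{Y\xi}_L\le2(2\mu)^j\norm{\xi}_{L^{-1}}$, so both claims follow from
the first bound of Lemma~\ref{lem:product}.

For the other norm, the symmetry of $Y$ gives $(Y\xi)(w)=(Y\one_w)^T\xi$, where
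$Y\one_w=M^j\phi_w-M^{j+1}\phi_w$. The second bound of Lemma~\ref{lem:product}
and the triangle inequality give
\begin{equation}\label{eq:cj}
\big(\E\norm{Y\xi}_D^2\big)^{1/2}\le\sqrt2\,(c_j+c_{j+1})\norm{y}_D,
\qquad c_j^2=\frac1{W(\eta)}\sum_wd_w|M^j\phi_w|_\eta^2 .
\end{equation}
The first part of Lemma~\ref{lem:level} gives $c_0\le\eta$.

Now let $j\ge1$. By~\eqref{eq:max}, $\phi_w$ and $\min\{\phi_w,\mu^2\}$ differ
only at vertices with $R_v>\mu^2$, where the columns of $M$ vanish. So the two
vectors have the same image under $M$. By the second part of
Lemma~\ref{lem:level} and~\eqref{eq:logs},
\[
|M^j\phi_w|_\eta^2\le\norm{M^j\phi_w}_L^2\le(2\mu)^{2j}\min\{R_w,\mu^2\}
\le2\mu^2(2\mu)^{2j}\ln\Big(1+\frac{R_w}{\eta^2}\Big).
\]
Hence $c_j\le\sqrt2\,\mu(2\mu)^j$. The factor $\sqrt2\,(c_j+c_{j+1})$
in~\eqref{eq:cj} is thus at most $\sqrt2\,\eta+4\mu^2$ for $j=0$, and at most
$2\mu(1+2\mu)(2\mu)^j$ for $j\ge1$. Both claims follow. \qed
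\end{proof}

\section{The \solver\ Algorithm}\label{sec:solver}

The solver runs $O(\log(2s))$ rounds of preconditioned iteration. Only the last
round samples at accuracy of order $\gamma$. Accuracy of order $\sqrt\gamma$ is
enough for the other rounds and for the preconditioner.

\begin{algorithm}
\caption{$\solver(G,b,S,\gamma)$}
\textbf{input:} a graph $G$, a boundary condition $b$, a subset $S$, an error
parameter $0<\gamma<1$.\\
\textbf{output:} an approximation $\hat x$ of $x_S$.
\begin{algorithmic}[1]
\State compute $f$ from the edges of $\partial(S)$
\State $\mu\gets\sqrt\gamma/20$,\quad $K\gets2s^{3/2}$,\quad
$T\gets3+\lceil\log_2(100K)\rceil$,\quad $\zeta\gets\mu^2/(4K)$
\State compute an estimate $r$ for $L$ by Lemma~\ref{lem:chain}
\State $\tilde L\gets\precond(0,r,\mu)$,\quad $y_0\gets0$
\For{$t=0$ to $T-1$}
\State $\eta\gets\mu$ if $t<T-1$, and $\eta\gets\mu^2$ if $t=T-1$
\State $g_t\gets f-\product(y_t,r,\eta)$
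\State $y_{t+1}\gets y_t+{}$ the approximation of $\tilde L^{-1}g_t$ from
Theorem~\ref{thm:known}(i), with accuracy $\zeta$
\EndFor
\State \Return $\hat x=D^{1/2}y_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $G$ be a connected simple unweighted graph, $S$ a nonempty proper subset of
its vertices, $b$ a boundary condition, and $0<\gamma<1$. Put
\[
Q=W(\gamma)+W(\sqrt\gamma)\log(2s/\gamma)+W(1)\log^2(2s).
\]
With probability at least $9/10$, both of the following hold for \solver.
\begin{enumerate}
\item[(i)] $\norm{\hat x-x_S}\le\gamma\norm{x_S}$ and
$\norm{\hat x-x_S}_{\NL}\le\gamma\norm{x_S}_{\NL}$.
\item[(ii)] After $O(|\partial(S)|)$ preprocessing, it takes $O(Q)$ random walk
steps and $\tilde O(Q)$ time.
\end{enumerate}
Moreover $Q$ is bounded by~\eqref{eq:main}, and
$Q=\tilde O(\min\{\vol(S),\,s^2+s/\gamma^2\})$.
\end{theorem}

\begin{proof}
If $f=0$, every iterate is zero and (i) is trivial, so in the error analysis we
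assume $f\neq0$. There are $2(J+1)+1+T\le19s$ calls to \precond\ and to
Theorem~\ref{thm:known}. Hence with probability at least $0.99$ none of them
fails. Fix an outcome of lines 3 and 4 without failure, so that $r$ is an
estimate for $L$ and $\tilde L$ is $\mu$-good. For the analysis, replace the
answer of any failed call in line 8 by the exact solution. This changes the run
only if a failure occurs.

\smallskip\noindent\emph{The error recursion.}
Let $\rho_t=y_t-h$. Let $\xi_t$ be the error of \product\ in round $t$, and let
$z_t$ be the error of the solve in line 8. Then $g_t=-L\rho_t-\xi_t$, and so
$\rho_{t+1}=M\rho_t-\tilde L^{-1}\xi_t+z_t$. Therefore
\begin{equation}\label{eq:unroll}
\rho_t=-M^th+\sum_{k=1}^tM^{k-1}\big(z_{t-k}-\tilde L^{-1}\xi_{t-k}\big).
\end{equation}
Fix one of the two norms $\norm{\cdot}_*$ of Lemma~\ref{lem:noise}, and put
$\epsilon_t=(\E\norm{\rho_t}_*^2)^{1/2}/\norm{h}_*$. Note that
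$(\E\norm{y_t}_*^2)^{1/2}\le(1+\epsilon_t)\norm{h}_*$.

We have $\lambda_1D\preceq L\preceq2D$ and $K\ge\sqrt{2/\lambda_1}$. So an
inequality between energy norms remains true for $\norm{\cdot}_*$ after its right
side is multiplied by $K$. In particular
$\norm{M^th}_*\le K(2\mu)^t\norm{h}_*$. Next,
\[
\norm{z_t}_L\le2\zeta\norm{g_t}_{L^{-1}}\le2\zeta\big(\norm{\rho_t}_L+\norm{\xi_t}_{L^{-1}}\big).
\]
With Lemma~\ref{lem:product} this gives
\[
\big(\E\norm{M^jz_t}_*^2\big)^{1/2}\le4\zeta K(2\mu)^j(1+\epsilon_t)\norm{h}_*
=\mu^2(2\mu)^j(1+\epsilon_t)\norm{h}_* .
\]
Apply Minkowski's inequality to~\eqref{eq:unroll}, and apply
Lemma~\ref{lem:noise} to each $\xi_{t-k}$ conditionally on the earlier rounds.
Since $4\mu+\mu^2\le5\mu$, we obtain
\begin{equation}\label{eq:rec}
\epsilon_t\le K(2\mu)^t+\frac52\sum_{k=1}^t(2\mu)^k(1+\epsilon_{t-k}).
\end{equation}
When $t=T$, the last part of Lemma~\ref{lem:noise} lets us replace the term with
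$k=1$ by $7\mu^2(1+\epsilon_{T-1})$.

\smallskip\noindent\emph{Solving the recursion.}
We claim that $\epsilon_t\le1+K(10\mu)^t$. This holds for $t=0$, as
$\epsilon_0=1$. For $t\ge1$, induction, \eqref{eq:rec} and $\mu\le1/20$ give
\[
\epsilon_t\le\frac{10\mu}{1-2\mu}+\Big(\frac15+\frac52\sum_{k\ge1}5^{-k}\Big)K(10\mu)^t
\le1+K(10\mu)^t .
\]
The choice of $T$ ensures $K(10\mu)^{T-1}\le\mu^2$. So the sharper form
of~\eqref{eq:rec} yields
\[
\epsilon_T\le\mu^2+7\mu^2(2+\mu^2)+\frac{20\mu^2}{1-2\mu}+\frac18K(10\mu)^T
\le40\mu^2=\frac{\gamma}{10}.
\]
By Markov's inequality, each bound in (i) fails with probability at most $0.01$.

\smallskip\noindent\emph{The cost.}
By Lemmas~\ref{lem:precond}, \ref{lem:chain} and~\ref{lem:product}, the expected
number of steps taken before any failure is
\[
O\big(W(1)\log^2(2s)+W(\mu)\log(2s/\mu)+TW(\mu)+W(\mu^2)\big)=O(Q).
\]
It exceeds $100$ times this bound with probability at most $0.01$. The four bad
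events we have met have total probability less than $1/10$.

Outside these events, Theorem~\ref{thm:known} is applied $O(\log(2s))$ times, to
matrices with $O(Q)$ nonzero entries. Their weights and the inverse weights are
polynomially bounded in $2\vol(S)/\gamma$. All other work takes $\tilde O(s)$ per
call and $\tilde O(1)$ per step. This proves (ii).

Finally, put $\Phi=s/\gamma^2+s/(\gamma\sqrt{\lambda_1})$. Lemma~\ref{lem:W}
gives $W(\gamma)\le\Phi$, $W(\sqrt\gamma)\le\sqrt\gamma\,\Phi$ and
$W(1)\le\gamma\Phi$. Since $\sqrt\gamma\log(2s/\gamma)=O(1+\gamma\log^2s)$, we
get~\eqref{eq:main}. The last assertion follows from
$Q=O(W(\gamma)\log^2(2s/\gamma))$ and the other two bounds of Lemma~\ref{lem:W}.
\qed
\end{proof}

\begin{corollary}
For $0<\tau<1$, one can achieve $\norm{\hat x-x_S}\le\gamma\norm{x_S}$ with
probability at least $1-\tau$. The number of steps is $O(Q\log(2/\tau))$, and the
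time after preprocessing is $\tilde O(Q\log^2(2/\tau))$.
\end{corollary}

\begin{proof}
Run $k=O(\log(2/\tau))$ independent copies with parameter $\gamma/3$. By a
Chernoff bound, with probability $1-\tau$ at least $4k/5$ of them satisfy (i) and
(ii). Call these copies good. Give all copies a common budget of steps, with the
corresponding budget of time from (ii), and double it until $4k/5$ copies have
finished. The final budget is $O(Q)$, and at least $3k/5$ finished copies are
good.

Return the output that is the center of the smallest ball containing more than
$k/2$ outputs. This ball has radius at most $\frac23\gamma\norm{x_S}$, and it
contains the output of a good copy. \qed
\end{proof}

\section{Examples Showing That the Bound Is Sharp}\label{sec:lower}

In this section an algorithm is given $S$, $b$, all degrees and all edges of
$\partial(S)$ for free. A \emph{query} is a random walk step, a request for the
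$i$th neighbor of a vertex, or a test of whether two vertices are adjacent.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let
$0<\gamma,\lambda\le c_0$ and $s/c_0\le m\le s^2$. Suppose an algorithm achieves
relative error $\gamma$ with probability at least $2/3$, in the Euclidean norm or
in the energy norm, whenever $S$ is connected, $|S|\le s$, $\vol(S)\le m$ and
$\lambda_1\ge\lambda$. Then in the worst case it makes
\[
\Omega\Big(\min\Big\{m,\ \frac{s}{\gamma^2}+\frac{s}{\gamma\sqrt\lambda}\Big\}\Big)
\]
queries.
\end{theorem}

We use two families of examples, one for each term. In both, the solution encodes
sums of hidden bits, and the next lemma says that such sums are hard to estimate.

\begin{lemma}\label{lem:bits}
Consider $k$ groups of $\ell$ independent bits, each equal to $1$ with
probability $p\le1/2$, where $\ell p\ge10^4$. Let $Z_i$ be the sum of group $i$.
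Suppose an algorithm adaptively reads at most $k\ell/4$ bits and outputs numbers
$\hat Z_i$. With probability at least $9/10$, at least $k/4$ groups have
$|\hat Z_i-Z_i|>\sqrt{\ell p}/100$.
\end{lemma}

\begin{proof}
Condition on the algorithm's coins and on the bits it has read. The unread bits
keep their distribution, and at least $k/2$ groups have at least $\ell/2$ unread
bits. For $|t|\le\pi$ we have
$|1-p+p\exp(\mathrm it)|^2\le\exp(-4p(1-p)t^2/\pi^2)$. By Fourier inversion, the
sum of such a group takes each value with probability at most
$\sqrt{\pi/(2\ell p)}$. So it lies within $\sqrt{\ell p}/100$ of $\hat Z_i$ with
probability at most $\sqrt{\pi/2}\,(0.02+0.01)<1/20$. By Markov's inequality,
this happens for half or more of these groups with probability at most $1/10$.
\qed
\end{proof}

\subsection{Hiding signs in a graph}

Let $H$ be a simple graph with numbers $g_v\in\{0,2,3,\dots\}$ on its vertices,
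such that each component has a vertex with $g_v>0$. Put
$\Delta_v=\deg_H(v)+g_v$ and $\Gamma=\sum_v\Delta_v$, and let $\Delta$ be the
diagonal matrix of the $\Delta_v$. Let $\lambda_H\le1$ be the largest number such
that, for all $y$,
\[
\sum_{uv\in E(H)}(y_u-y_v)^2+\sum_vg_vy_v^2\ge\lambda_H\sum_v\Delta_vy_v^2 .
\]

Given signs $\sigma$ on the edges of $H$, with signed adjacency matrix
$A_\sigma$, we build an instance as follows.
\begin{itemize}
\item The set $S$ consists of two copies $v^+,v^-$ of each vertex of $H$, and a
hub $o$.
\item A positive edge $uv$ gives the edges $u^+v^+$ and $u^-v^-$. A negative edge
gives $u^+v^-$ and $u^-v^+$.
\item If $g_v>0$, then $v^\pm$ is joined to $o$ and to $g_v-1$ leaves outside
$S$, on which $b=\pm g_v/(g_v-1)$.
\item The hub is joined to as many leaves outside $S$ as it has neighbors in $S$.
On these leaves $b=0$.
\end{itemize}
The free information does not depend on $\sigma$. Order the adjacency lists by
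the underlying edges of $H$. Then every query can be answered by reading at most
one sign.

\begin{lemma}\label{lem:lift}
For every $\sigma$, the set $S$ is connected, $\vol(S)\le4\Gamma$ and
$\lambda_1\ge\lambda_H/2$. The solution has $h(o)=0$ and
$h(v^\pm)=\pm h_\sigma(v)$, where
\[
(\Delta-A_\sigma)h_\sigma=g\qquad\text{and}\qquad|h_\sigma(v)|\le1\ \text{ for all }v .
\]
Suppose also that $\sum_vg_v\le16\lambda_H\Gamma$, and that $\hat x$ has relative
error $\gamma$ in either norm. Then $\hat h(v)=\hat x(v^+)/\sqrt{\Delta_v}$
satisfies
\begin{equation}\label{eq:acc}
\sum_v\Delta_v\big(\hat h(v)-h_\sigma(v)\big)^2\le64\gamma^2\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
A path in $H$ to a vertex with $g_v>0$ lifts to a path in $S$ ending at a
neighbor of $o$, so $S$ is connected. The vertices $v^\pm$ have degree
$\Delta_v$, and $d_o\le2\sum_vg_v\le2\Gamma$. This gives the volume bound.

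For $y\in\R^S$ put $\bar y_v=(y(v^+)^2+y(v^-)^2)^{1/2}$. The two edges above $uv$
contribute at least $(\bar y_u-\bar y_v)^2$ to $y^TLy$. The edges to leaves
contribute at least $\frac12\sum_vg_v\bar y_v^2+\frac12d_oy(o)^2$. Hence
$y^TLy\ge\frac12\lambda_Hy^TDy$.

We have $f(v^\pm)=\pm g_v$ and $f(o)=0$, so the stated vector solves $Lh=f$. The
series $h_\sigma=\sum_{j\ge0}(\Delta^{-1}A_\sigma)^j\Delta^{-1}g$ is dominated
entrywise by the series for all signs positive, whose sum is the all-ones vector
$\one$. Thus $|h_\sigma|\le1$.

It follows that $\norm{x_S}^2\le2\Gamma$ and
$\norm{x_S}_{\NL}^2=f^Th\le2\sum_vg_v$. In the Euclidean case~\eqref{eq:acc} is
immediate. In the energy case use
$\norm{\hat x-x_S}^2\le\norm{\hat x-x_S}_{\NL}^2/\lambda_1$. \qed
\end{proof}

\subsection{The two families}

\begin{proofof}{Theorem~\ref{thm:lower}}
Below, $c$ is a sufficiently small absolute constant, and $c_0$ is sufficiently
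small in terms of $c$. For each family we choose the signs at random, and show
that an algorithm with few queries violates~\eqref{eq:acc} with probability at
least $0.8$.

\smallskip\noindent\emph{The term $s/\gamma^2$.}
Let $C=10^4$, $k=\lfloor(s-1)/4\rfloor$ and
$d=\lfloor c\min\{m/s,\gamma^{-2}\}\rfloor$, so that $2\cdot10^4\le d\le k$. Let
$H$ be a $d$-regular bipartite graph with sides $U$ and $U'$ of size $k$. Put
$g=0$ on $U$ and $g=(C-1)d$ on $U'$. Then $\Gamma=(C+1)kd\le m/4$ and
$\lambda_H=1-C^{-1/2}$. So the instance is admissible, and Lemma~\ref{lem:lift}
applies in full.

Choose the signs independently and uniformly. Let $B$ be the $U\times U'$ block
of $A_\sigma$, so $\norm{B}\le d$. Let $h_U$ and $\hat h_U$ be the restrictions
of $h_\sigma$ and $\hat h$ to $U$. Eliminating the unknowns on $U'$ gives
\[
h_U=a+\frac{BB^Th_U}{Cd^2},\qquad a=\Big(1-\frac1C\Big)\frac{B\one}{d}.
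\]
Hence $\norm{h_U-a}\le\norm{a}/(C-1)=\norm{B\one}/(Cd)$. Since
$\E\norm{B\one}^2=kd$, with probability at least $0.9$ we have
$\norm{h_U-a}\le\sqrt{k/d}/3000$.

On the other hand $a(u)=(1-1/C)(1-2Z_u/d)$, where $Z_u$ counts the negative edges
at $u$. Define $\hat Z_u$ from $\hat h(u)$ by the same formula. If at most $kd/4$
queries are made, Lemma~\ref{lem:bits} gives
$\norm{\hat h_U-a}\ge\sqrt{k/d}/150$ with probability at least $0.9$.

So with probability at least $0.8$, the left side of~\eqref{eq:acc} is at least
$k/200^2=\Omega(\Gamma/d)$. As $d\le c/\gamma^2$, this violates~\eqref{eq:acc}.
Thus more than $kd/4=\Omega(\min\{m,s/\gamma^2\})$ queries are needed.

\smallskip\noindent\emph{The term $s/(\gamma\sqrt\lambda)$.}
Let
\[
\kappa=\lfloor c/\gamma^2\rfloor,\qquad
d=\big\lfloor\min\{m/(8s),\ \sqrt{\kappa/(8\lambda)}\}\big\rfloor .
\]
If $d<\kappa$, then $\min\{m,s/(\gamma\sqrt\lambda)\}=O(s/\gamma^2)$, and the
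first family already proves the theorem. So assume $d\ge\kappa$. Let $H$ consist
of $k=\lfloor(s-1)/(2d)\rfloor=\Omega(s/d)$ disjoint cliques on $d$ vertices. In
each clique put $g_v=2$ at $\kappa$ vertices and $g_v=0$ at the rest. Then
$kd^2/2\le\Gamma\le2kd^2\le m/4$.

To bound $\lambda_H$, write a vector on one clique as $y=\bar y\one+y'$ with
$y'\perp\one$. Its energy is $\mathcal E=d\norm{y'}^2+\sum_vg_vy_v^2$, and
\[
\kappa\bar y^2\le\sum_{v:\,g_v=2}\big(2y_v^2+2(y'_v)^2\big)\le\mathcal E .
\]
Hence
$\sum_v\Delta_vy_v^2\le(d+1)(d\bar y^2+\norm{y'}^2)\le4d^2\mathcal E/\kappa$. So
$\lambda_H\ge\kappa/(4d^2)\ge2\lambda$ and
$\sum_vg_v=2\kappa k\le16\lambda_H\Gamma$. Again the instance is admissible, and
Lemma~\ref{lem:lift} applies in full.

Make each edge negative independently with probability $p=\kappa/\ell$, where
$\ell=\binom d2$. Fix one clique. Let $Z$ be its number of negative edges, let
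$A_-$ be their adjacency matrix, and put $P=\operatorname{diag}(g)+2A_-$. On this
clique write $h_\sigma=\bar h\one+h'$ with $h'\perp\one$. The system becomes
\[
dh'+Ph_\sigma=g .
\]
Since $|h_\sigma|\le1$ and $0\le g\le P\one$, we get $|h'|\le2P\one/d$ entrywise.
Summing the equations gives $\bar h\,(2\kappa+4Z)+(P\one)^Th'=2\kappa$. With
$F(Z)=\kappa/(\kappa+2Z)$, it follows that
\[
|\bar h-F(Z)|\le\frac{\norm{P\one}^2}{\kappa d}.
\]
The number of negative edges at a vertex is binomial with mean $2\kappa/d\le2$,
so its second moment is at most $6\kappa/d$. Hence
$\E\norm{P\one}^2\le8\kappa+48\kappa$, and $\E|\bar h-F(Z)|\le56/\kappa$.

Call the clique \emph{typical} if $Z\le2\kappa$ and
$|\bar h-F(Z)|\le10^4/\kappa$. By the inequalities of Chebyshev and Markov, a
clique is atypical with probability at most $1/\kappa+56/10^4\le1/100$. So with
probability at least $0.9$, at most $k/10$ cliques are atypical.

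Let $\tilde h$ be the average of $\hat h$ on the clique. Choose
$\hat Z\in[0,2\kappa]$ so that $F(\hat Z)$ is closest to $\tilde h$. On this
interval $|F'|\ge2/(25\kappa)$, so a typical clique has
\[
|\tilde h-\bar h|\ge\frac{2}{25\kappa}|\hat Z-Z|-\frac{10^4}{\kappa}.
\]
Suppose at most $k\ell/4$ queries are made. By Lemma~\ref{lem:bits}, with
probability at least $0.8$ there are at least $k/10$ typical cliques with
$|\hat Z-Z|>\sqrt\kappa/100$. As $\kappa$ is large, each of them has
$|\tilde h-\bar h|\ge1/(2000\sqrt\kappa)$.

By Cauchy--Schwarz, the left side of~\eqref{eq:acc} is then
$\Omega(kd^2/\kappa)=\Omega(\Gamma/\kappa)$. As $\kappa\le c/\gamma^2$, this
violates~\eqref{eq:acc}. Thus more than
$k\ell/4=\Omega(sd)=\Omega(\min\{m,s/(\gamma\sqrt\lambda)\})$ queries are needed.
The larger of the two lower bounds gives the theorem.
\end{proofof}

\paragraph{\normalfont\textbf{General remarks.}}
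The proof of Theorem~\ref{thm:main} never uses that $f$ comes from a boundary
condition, so it applies to any right-hand side given on $S$. It does use that
$G$ is simple and unweighted, notably in Lemma~\ref{lem:W}, and we make no claim
for weighted graphs. Theorem~\ref{thm:lower} is a worst-case statement about
relative error, and does not assert optimality on each instance. We do not know
whether the factor $1+\gamma\log^2s$ in~\eqref{eq:main} can be removed when
$\gamma$ is constant.

\end{document}
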